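# Preconditioned low-rank ALM and ADMM for semidefinite programming converge linearly at a rate set by the dual eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Toh precondition the low-rank augmented Lagrangian method (ALM) for semidefinite programming (SDP) with the Gram matrix of the constraint Jacobian. We prove that a variant of this method converges globally and linearly at a fixed small rank, at a rate that does not depend on the conditioning of the constraints. Suppose that the $r$ smallest eigenvalues of an optimal dual slack $S^*$ have mean $\gamma>0$. Then factors with $r$ columns suffice, and the error bounds halve every $O(r+\|S^*\|_2/\gamma+D^2/(r\gamma^2))$ iterations, where $D$ is the distance from an arbitrary initial guess to $S^*$. Each subproblem may return any second-order stationary point. No uniqueness, nondegeneracy, strict complementarity, Slater point or error bound is assumed. The same rate holds for a preconditioned ADMM that computes only $r$ approximate eigenvectors per iteration. Without the preconditioner, first-order methods can need $\Omega(\epsilon^{-1/2})$ iterations when all these parameters are constant.

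**keywords:** Semidefinite programming, Augmented Lagrangian method, Preconditioner, Low rank, Linear convergence

## 1 Introduction

Write $\mathbb S^n$ for the real symmetric matrices of order $n$. We study the problem

$$
v^*=\min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\tag{SDP}
$$

where $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$ and the $A_i\in\mathbb S^n$ are linearly independent. The dual slack of a multiplier $\lambda\in\mathbb R^m$ is $S(\lambda)=C-\mathcal A^*(\lambda)$.

The method of Burer and Monteiro [2] substitutes $X=RR^\top$ with $R\in\mathbb R^{n\times r}$ and applies ALM. It faces two obstacles.

The first is nonconvexity. The factorized problem can have spurious local minimizers until $r\approx\sqrt{2m}$, even if the solution has rank one [19].

The second is degeneracy. The method slows down when the Gram matrix

$$
M_R=\big(\langle A_iR,A_jR\rangle\big)_{i,j=1}^m
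$$

is nearly singular. Tang and Toh [17] address this by weighting the penalty with $W\approx M_R^{-1}$, and they report large gains. Their theorem shows that the KKT residuals vanish if the iterates are bounded and the convex subproblems are solved accurately, which may require the rank to grow. It gives no rate, and it applies equally to $W=I$. They ask whether the preconditioner can be reused across iterations and whether it can accelerate ADMM.

We show that this preconditioner, suitably maintained, removes both obstacles. Let $\gamma>0$ be the mean of the $r$ smallest eigenvalues of an optimal slack $S^*$. Under strict complementarity, $\gamma>0$ holds as soon as $r$ exceeds the solution rank by one. From any guess $S^{\rm init}$, with $D=\|S^{\rm init}-S^*\|_F$, we reach accuracy $\epsilon$ in

$$
O\Big(\Big(r+\frac{\|S^*\|_2}{\gamma}+\frac{D^2}{r\gamma^2}\Big)\log\frac1\epsilon\Big)\tag{1}
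$$

iterations of rank $r$, using $O(\log(1/\epsilon))$ Cholesky factorizations. Other norms of the data and the solution enter only inside the logarithm. The map $\mathcal A$ does not appear in (1). As in a symmetric eigenvalue problem, the rate is governed by an eigengap.

**Earlier work.** Known linear rates for ALM [3], the primal-dual hybrid gradient method (PDHG) [9] and the spectral bundle method [4] involve error-bound or quadratic-growth constants that depend on $\mathcal A$. Ding and Yang [6] prove global linear convergence of a PDHG variant under strict complementarity, with full-size matrix iterates.

Near the solution rank, the guarantees of Ding, Lu and Yang [5] for factorized ALM are local. So are those of Garber and Kaplan [8] for the truncated projections used in [16]. The global theory of Li, Liu, Ge and Ye [11] needs rank about $\sqrt{2m}$. The low-storage methods of [7, 22] are global, with sublinear guarantees. We know of no earlier global linear rate at fixed low rank that is free of error-bound constants.

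Several of our ingredients are known:

- Scalings of the form "low rank plus a multiple of the identity" occur in interior-point methods [1, 18, 23].
- Xiong and Freund [21] showed that central-path scalings improve first-order methods.
- Our rank reduction is Liberty's Frequent Directions sketch [12].
- Testing second-order stationarity along the smallest singular vector of the factor is standard [14], as are the distance inequalities for ALM and ADMM [15, 20].

The new element is an invariant, maintained by a barrier on only $r$ eigenvalues, which ties these ingredients together at every scale of accuracy.

Section 2 gives the algorithms and the convergence theorem. Section 3 bounds the arithmetic cost, Section 4 proves the lower bound, and Section 5 concludes. The proofs of the upper bounds are in Appendices A and B.

## 2 Algorithmic design

The method runs in stages. Each stage fixes a preconditioner and performs $T$ iterations of either ALM or ADMM.

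### 2.1 Updating the preconditioner

For $B\succeq0$, let $\sigma_r(B)$ be its $r$-th largest eigenvalue, and put

$$
\operatorname{sh}(B)=(B-\sigma_r(B)I)_+ .
$$

Here $(\cdot)_+$ sets negative eigenvalues to zero, so $\operatorname{sh}(B)$ has rank less than $r$.

**Algorithm 1 (outer iteration).** Choose $r\le n$, $T\in\mathbb N$, $\beta>0$, $\delta_0>0$ and $S^{\rm init}\in\mathbb S^n$. Set $R^0=0$, $\lambda^0=0$ and $X^0=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}b$. For $k=0,1,\dots$:

1. Put $\delta=\delta_k=2^{-k}\delta_0$, $R=R^k$ and $Y=RR^\top+\delta I$. Run Algorithm 2 or 3. It produces matrices $X_1,\dots,X_T\succeq0$ of rank $r$, multipliers $\lambda_1,\dots,\lambda_T$, and a correction $E$. Denote the means by $\bar X$ and $\bar\lambda$.
2. Set $X^{k+1}=\frac14X^k+\frac34(\bar X+E)$ and $\lambda^{k+1}=\frac14\lambda^k+\frac34\bar\lambda$.
3. Starting from $F=\frac1{12}RR^\top$, apply $F\leftarrow\operatorname{sh}(F+X_t/T)$ for $t=1,\dots,T$. Write the result as $R^{k+1}(R^{k+1})^\top$ with $R^{k+1}\in\mathbb R^{n\times r}$.

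Step 3 can run alongside Step 1, so the $X_t$ need not be stored. The matrix $X^k$ serves only as output, and Section 3 replaces it by a factor.

### 2.2 Preconditioned ALM

**Algorithm 2.** Let $W=(M_R+\delta\mathcal A\mathcal A^*)^{-1}$, and let $\lambda_0$ minimize

$$
\|S(\lambda)R\|_F^2+\delta\|S(\lambda)-S^{\rm init}\|_F^2.\tag{2}
$$

For $t=1,\dots,T$:

1. Let $H_t\in\mathbb R^{n\times r}$ be any second-order stationary point of
$$
\langle C,HH^\top\rangle-\langle\lambda_{t-1},\mathcal A(HH^\top)-b\rangle+\frac\beta2\|\mathcal A(HH^\top)-b\|_W^2-\beta\delta\log\det(H^\top Y^{-1}H).\tag{3}
$$
2. Set $X_t=H_tH_t^\top$ and $\lambda_t=\lambda_{t-1}-\beta W(\mathcal A(X_t)-b)$.

Return $E=\frac12(YG+GY)$, where $G=\mathcal A^*(\lambda_T-\lambda_0)/(\beta T)$.

Apart from the $r\times r$ barrier in (3), Steps 1 and 2 are the iteration of [17] with a regularized weight.

We assume that the points $H_t$ exist whenever Algorithm 2 is used. They do if Assumption 1 below holds and the optimal set of (SDP) is bounded. In that case $\langle S^*,X\rangle+\|\mathcal A(X)\|\ge c\operatorname{tr}X$ on the semidefinite cone for some $c>0$, so (3) has a minimizer.

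### 2.3 Preconditioned ADMM with truncated projections

Within a stage we scale primal and dual matrices by

$$
\tilde X=Y^{-1/2}XY^{-1/2},\qquad \hat S=(\beta\delta)^{-1}Y^{1/2}SY^{1/2}.
$$

**Algorithm 3.** Set $Z_0=-S^{\rm init}/\beta$. For $t=1,\dots,T$:

1. Find $U\in\mathbb R^{n\times r}$ with orthonormal columns such that $U^\top Z_{t-1}U=\operatorname{diag}(z)$, $z_1\ge\dots\ge z_r$, and
$$
Z_{t-1}\preceq U\operatorname{diag}(z)U^\top+z_r(I-UU^\top)+\tfrac1{12}I.\tag{4}
$$
2. With $\xi_i=\frac12\big(z_i+\sqrt{z_i^2+4}\big)$, set $\tilde X_t=U\operatorname{diag}(\xi)U^\top$ and $\hat S_t=\tilde X_t-Z_{t-1}$.
3. Let $\tilde X_t+\tilde E_t$ be the orthogonal projection of $\tilde X_t$ onto $\{\tilde X:\mathcal A(X)=b\}$. Let $\hat S(\lambda_t)$ be the orthogonal projection of $\hat S_t$ onto $\{\hat S(\lambda):\lambda\in\mathbb R^m\}$. Set $Z_t=\tilde X_t+\tilde E_t-\hat S(\lambda_t)$.

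Return $E=\frac1T\sum_tE_t$.

The $r$ leading eigenvectors of $Z_{t-1}$ satisfy (4), so Algorithm 3 is always well defined. If $\tilde X_t$ were replaced by $(Z_{t-1})_+$, it would be ordinary ADMM [20] in the scaled variables.

Both projections in Step 3 solve a linear system with the matrix

$$
Q=\big(\operatorname{tr}(A_iYA_jY)\big)_{i,j}=\delta\,(2M_R+\delta\mathcal A\mathcal A^*)+KK^\top,\qquad K^\top u=R^\top\mathcal A^*(u)R.\tag{5}
$$

This is a matrix with the sparsity pattern of $M_R$, plus a term of rank at most $r(r+1)/2$.

### 2.4 Convergence analysis

**Assumption 1.** There are $X^*\succeq0$ and $\lambda^*$ with $\mathcal A(X^*)=b$, $S^*=S(\lambda^*)\succeq0$ and $\langle S^*,X^*\rangle=0$. The mean $\gamma$ of the $r$ smallest eigenvalues of $S^*$ is positive.

The last condition says that $r>\dim\ker S^*$. If also $r\ge2\dim\ker S^*$, then $\gamma$ is at least half the smallest positive eigenvalue of $S^*$.

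**Assumption 2.** With $D=\|S^{\rm init}-S^*\|_F$, the parameters satisfy

$$
\beta\le\frac{\gamma}{36},\qquad \delta_0\ge\operatorname{tr}X^*,\qquad T\ge1296\,r+96\frac{\|S^*\|_2}{\beta}+\frac{3D^2}{r\beta^2}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, every run of Algorithm 1, with either inner loop, satisfies for all $k\ge0$*

$$
\mathcal A(X^k)=b,\qquad X^k\succeq-\delta_kI,\qquad \langle C,X^k\rangle-v^*\le\delta_k\operatorname{tr}S^*,
$$

$$
S(\lambda^k)\succeq-4^{-k}(\beta+\|C\|_2)I,\qquad v^*-b^\top\lambda^k\le(6r\beta+\|C\|_2)\,\delta_k .
$$

Since $\delta_k=2^{-k}\delta_0$, choosing $\beta$ and $T$ within constant factors of their limits gives (1).

The proof rests on a balance between two effects. If the $r$-th eigenvalue of an iterate is small, its slack is almost positive semidefinite. If that eigenvalue is large, the iterate has mass on the range of $S^*$, and the multiplier step makes progress. The second effect outweighs the error in the first as long as $\langle Y^{-1},X^*\rangle\le6r$. The barrier preserves this inequality while $\delta$ decreases.

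## 3 Arithmetic cost

For Algorithm 2, Theorem 1 counts subproblems. For Algorithm 3 we can count all the work, because the tolerance in (4) does not shrink with $\delta$.

We use exact arithmetic and charge $O(d^3)$ for an eigendecomposition of order $d$. A *basic operation* is any one of the following:

- a product of $C$ or $\mathcal A^*(u)$ with a vector;
- an evaluation of $\mathcal A(xy^\top+yx^\top)$ or of $\mathcal A(C)$;
- a solve with an available Cholesky factor;
- $O(n+m)$ arithmetic operations.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $S^{\rm init}\in\{0,C\}$ and with $\beta,T$ within constant factors of their limits. Put $\kappa=r+(\|S^*\|_2+D)/\gamma$, and let $0<\pi<1$. With probability at least $1-\pi$, the first $k$ stages with Algorithm 3 can be performed using, per stage, one formation and Cholesky factorization of $2M_R+\delta\mathcal A\mathcal A^*$ and*

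$$
O\big(r^{3/2}\kappa^3\log(nk\kappa/\pi)\big)
$$

*basic operations. A further $O(nr^2k^2)$ arithmetic operations give $H\in\mathbb R^{n\times r}$ with*

$$
\|HH^\top-X^k\|_2\le3\delta_k\frac{\operatorname{tr}S^*}{r\gamma}.
$$

*Apart from the data and the Cholesky factor, the storage is $O(nrk+mr^2)$.*

## 4 A lower bound without the preconditioner

Call a method *unpreconditioned* if it starts from $I,C,b$ and uses only these operations:

- linear combinations with arbitrary coefficients;
- products, inverses and spectral functions of $n\times n$ matrices;
- applications of $\mathcal A$, $\mathcal A^*$ and $(\mathcal A\mathcal A^*)^{-1}$.

This class includes ADMM, PDHG, and ALM with a projected gradient inner solver. Any step sizes, momentum and restarts are allowed. The next construction adapts the chain argument of Ouyang and Xu [13].

**Theorem 3.** *For every $j\ge0$ there is an instance satisfying Assumption 1 with*

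$$
r=2,\quad\gamma\ge\tfrac14,\quad\|S^*\|_2\le\tfrac32,\quad\|C\|_2\le2,\quad\|C-S^*\|_F\le2,\quad\operatorname{tr}X^*\le2
$$

*that has the following property. If an unpreconditioned method applies $\mathcal A$ at most $j$ times and returns $\lambda$ with $S(\lambda)\succeq-\epsilon I$ and $b^\top\lambda\ge v^*-\epsilon$, where $\epsilon\ge0$, then $\epsilon\ge1/(192(j+1)^2)$.*

On these instances Algorithm 1 finds such a $\lambda$ in $O(\log(1/\epsilon))$ iterations, with an absolute constant.

*Proof.* Let $\ell=2j+1$ and $\theta=1/(4\sqrt{\ell+1})$. Name the coordinate vectors $a,e_0,\dots,e_\ell,a',f_0,\dots,f_\ell$, and write $x\vee y=xy^\top+yx^\top$. Define

$$
C=I-\theta\,a\vee e_0,\qquad A_0=aa^\top,\qquad A_i=a\vee(e_{i-1}-e_i)+a'\vee(f_{i-1}+f_i)\quad(1\le i\le\ell),
$$

and $b=(1,0,\dots,0)$. The $A_i$ are mutually orthogonal, so $\mathcal A\mathcal A^*$ is diagonal.

Put $h=\frac{\theta}{\ell+1}\sum_{i=0}^\ell e_i$ and $X^*=(a+h)(a+h)^\top$. Put $\lambda_0^*=1-\|h\|^2$ and $\lambda_i^*=-\theta(1-\frac i{\ell+1})$ for $i\ge1$. Then $X^*$ is feasible and

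$$
S^*=\begin{pmatrix}\|h\|^2&-h^\top\\-h&I\end{pmatrix}\oplus\begin{pmatrix}1&w^\top\\w&I\end{pmatrix},\qquad w=-\sum_{i\ge1}\lambda_i^*(f_{i-1}+f_i).
$$

Here $\|w\|\le2\theta\sqrt\ell\le\frac12$. Thus $S^*(a+h)=0$, and the other eigenvalues of $S^*$ lie in $[\frac12,\frac32]$. Also $\|C-S^*\|_F^2\le1+8\ell\theta^2\le\frac32$. This gives the stated bounds, and $v^*=1-\theta^2/(\ell+1)$.

Let $\mathcal M_q$ consist of the direct sums of an arbitrary block on the coordinates $a,a',e_0,f_0,\dots,e_q,f_q$ and a diagonal block on the remaining coordinates. These sets increase with $q$ and are closed under the permitted matrix operations. Moreover $I,C,A_0,\dots,A_q\in\mathcal M_q$, and $A_i\perp\mathcal M_q$ for $i>q+1$. Induction on the number of applications of $\mathcal A$ shows that the returned multiplier has $\lambda_i=0$ for $i>j$.

For $y=a+\frac\theta{j+1}\sum_{i=0}^je_i$ we have $\|y\|^2\le2$, and therefore

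$$
-2\epsilon\le y^\top S(\lambda)y=1-\frac{\theta^2}{j+1}-b^\top\lambda\le\epsilon-\frac1{64(j+1)^2}.\qquad\blacksquare
$$

## 5 Conclusion

With the Gram preconditioner, low-rank ALM and ADMM can be made to converge globally and linearly at a rate that primal or dual degeneracy does not affect. One factorization serves a whole stage, and the improvement over unpreconditioned methods can be exponential.

The result has several limits. It treats linear objectives and equality constraints, and it needs estimates of the quantities in Assumption 2. The distance $D$ is a Frobenius norm, so it can grow with $n$. We have not optimized the constants or tested the algorithms numerically. It remains open whether the barrier can be omitted and whether $D$ can be replaced by a spectral norm.

## A Proof of Theorem 1

Dividing $C$, $S^{\rm init}$ and all multipliers by $\beta$ reduces the proof to the case $\beta=1$. With $L=\|S^*\|_2$, we then have

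$$
\gamma\ge36,\qquad T\ge1296r+96L+3D^2/r.
$$

Ky Fan's inequality gives $\langle S^*,P\rangle\ge r\gamma$ for every orthogonal projector $P$ of rank $r$. Hence

$$
\langle S^*,B\rangle\ge r\gamma\,\sigma_r(B)\qquad\text{for all }B\succeq0.\tag{6}
$$

Write $F^k=R^k(R^k)^\top$ and $Y^k=F^k+\delta_kI$.

### A.1 The inner loops

Fix a stage $k$. For Algorithm 2, put $S_t=S(\lambda_t)$. For both algorithms define

$$
p_t=\langle\hat S^*,\tilde X_t\rangle=\langle S^*,X_t\rangle/\delta\ge0,\qquad g_t=\langle\hat S_t,\tilde X^*\rangle .
$$

**Lemma 1.** *There are numbers $x_t>0$ and $V_t\ge0$ with the following properties.*

*(a)* $\hat S_t\succeq(\tilde X_t+x_tI)^{-1}-(2x_t+\frac1{12})I$, *and* $r\gamma x_t\le p_t$.

*(b)* $V_t+2(p_t+g_t)\le V_{t-1}+2r$.

*(c)* $\mathcal A(\bar X+E)=b$. *Both $\|\tilde E\|_F$ and $\|\hat S(\bar\lambda)-\frac1T\sum_t\hat S_t\|_F$ are at most $(\sqrt{V_0}+\sqrt{V_T})/T$.*

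*(d) If $\operatorname{tr}\tilde X^*\le6r$ and $\langle S^*,F^k\rangle\le8r\delta$, then $V_0\le rT$.*

*Proof for Algorithm 2.* Let $M=W^{-1}$, so that $\|u\|_M=\|\mathcal A^*(u)Y^{1/2}\|_F$. Take

$$
x_t=\sigma_r(X_t)/\delta,\qquad V_t=\|\lambda_t-\lambda^*\|_M^2/\delta .
$$

For all vectors $x,y$ we have $2x^\top\mathcal A^*(u)y\le2\|x\|\,\|u\|_M\|Y^{-1/2}y\|$. By duality of norms,

$$
\|\mathcal A(xy^\top+yx^\top)\|_W\le2\|x\|\,\|Y^{-1/2}y\|.\tag{7}
$$

(a) Let $J=Y^{-1/2}H_t$, so that $\tilde X_t=JJ^\top$. First-order stationarity of (3) reads

$$
\hat S_tJ=J(J^\top J)^{-1}.
$$

Thus the range of $J$ is invariant under $\hat S_t$, and on this range $\hat S_t$ is the inverse of $\tilde X_t$. In particular, $\langle\hat S_t,\tilde X_t\rangle=r$.

Let $v$ be a unit vector orthogonal to the range of $J$. Let $w$ be a unit vector with $\|H_tw\|^2=\delta x_t$, and put $x=H_tw$ and $y=Y^{1/2}v$. Along the line $H_t+s\,yw^\top$, the coefficient of $s^2$ in (3) is

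$$
\delta\,v^\top\hat S_tv+\tfrac12\|\mathcal A(xy^\top+yx^\top)\|_W^2-\delta\,w^\top(J^\top J)^{-1}w\ \ge\ 0.
$$

By (7), the middle term is at most $2\delta x_t$. Since $Y\succeq\delta I$, we also have $w^\top(J^\top J)^{-1}w\ge\|Jw\|^{-2}\ge1/x_t$. Hence $v^\top\hat S_tv\ge1/x_t-2x_t$. Combining the two invariant subspaces proves the matrix inequality. The bound $r\gamma x_t\le p_t$ is (6).

(b) Let $d_t=\mathcal A(X_t)-b$. Since $\lambda_{t-1}=\lambda_t+Wd_t$,

$$
\delta V_{t-1}=\delta V_t+2\langle\lambda_t-\lambda^*,d_t\rangle+\|d_t\|_W^2.
$$

Moreover $\langle\lambda_t-\lambda^*,d_t\rangle=\langle S^*-S_t,X_t-X^*\rangle=\delta(p_t+g_t-r)$, which gives (b).

(c) Summing the multiplier updates gives $\mathcal A(E)=M(\lambda_T-\lambda_0)/T=b-\mathcal A(\bar X)$. Next,

$$
\|\tilde E\|_F\le\|Y^{-1/2}GY^{1/2}\|_F\le\frac{\|\lambda_T-\lambda_0\|_M}{\sqrt\delta\,T}\le\frac{\sqrt{V_0}+\sqrt{V_T}}T.
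$$

The other norm in (c) is zero.

(d) The quadratic (2) is nonnegative and has Hessian $2M$. Its value at $\lambda^*$ is therefore at least $\|\lambda^*-\lambda_0\|_M^2$. This gives

$$
V_0\le\|S^*R\|_F^2/\delta+D^2\le8rL+D^2\le rT.
$$

*Proof for Algorithm 3.* Take $x_t=\xi_r$ and $V_t=\|Z_t-Z^*\|_F^2$, where $Z^*=\tilde X^*-\hat S^*$.

(a) We have $\xi_i-z_i=1/\xi_i$. Hence $\langle\hat S_t,\tilde X_t\rangle=r$, and (4) gives

$$
\hat S_t\succeq U\operatorname{diag}(\xi)^{-1}U^\top+(1/x_t-x_t)(I-UU^\top)-\tfrac1{12}I.
$$

This implies the matrix inequality in (a).

The matrix $\hat S^*$ has the same eigenvalues as

$$
S^*+\delta^{-1}(S^*)^{1/2}F^k(S^*)^{1/2}\succeq S^*.\tag{8}
$$

Ky Fan's inequality therefore gives $p_t\ge x_t\operatorname{tr}(U^\top\hat S^*U)\ge r\gamma x_t$.

(b) Let $\Pi$ be the orthogonal projector onto $\{Y^{1/2}\mathcal A^*(u)Y^{1/2}:u\in\mathbb R^m\}$. Put $\Delta_X=\tilde X_t-\tilde X^*$ and $\Delta_S=\hat S_t-\hat S^*$. Then

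$$
Z_{t-1}-Z^*=\Delta_X-\Delta_S,\qquad Z_t-Z^*=(I-\Pi)\Delta_X-\Pi\Delta_S .
$$

Consequently

$$
V_t\le\|\Delta_X\|_F^2+\|\Delta_S\|_F^2=V_{t-1}+2\langle\Delta_X,\Delta_S\rangle=V_{t-1}+2(r-p_t-g_t).
$$

(c) Each $X_t+E_t$ satisfies the linear constraints, and so does their mean. Further,

$$
Z_t-Z_{t-1}=\tilde E_t-\big(\hat S(\lambda_t)-\hat S_t\big).
$$

The first term lies in the range of $\Pi$ and the second in its kernel. After averaging over $t$, each term thus has norm at most $\|Z_T-Z_0\|_F/T\le(\sqrt{V_0}+\sqrt{V_T})/T$.

(d) Write $(Y/\delta)^{1/2}=I+B$. Then $B\succeq0$ and $B^2\preceq F^k/\delta$. It follows that $\|BS^*B\|_F\le8r$ and $\|S^*B\|_F^2\le8rL$. Hence

$$
\sqrt{V_0}\le\|\tilde X^*\|_F+\|\hat S^*-S^*\|_F+D\le14r+2\sqrt{8rL}+D,
$$

and $V_0\le588r^2+96rL+3D^2\le rT$. ∎

### A.2 Rank reduction

**Lemma 2.** *The matrix $N=\bar X+\frac1{12}F^k$ satisfies*

$$
0\preceq N-F^{k+1}\preceq\frac{\langle S^*,N\rangle}{r\gamma}\,I.
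$$

*Proof.* Let $\theta_t$ be the threshold in the $t$-th application of $\operatorname{sh}$, and let $B_t$ be the matrix that this application removes. Then $0\preceq B_t\preceq\theta_tI$, $\sigma_r(B_t)=\theta_t$, and $N-F^{k+1}=\sum_tB_t$. By (6),

$$
r\gamma\sum_t\theta_t\le\langle S^*,N-F^{k+1}\rangle\le\langle S^*,N\rangle.\qquad\blacksquare
$$

### A.3 The invariant

Define $\Sigma^k=S(\lambda^k)+4^{-k}(I-C)$. Then $\Sigma^0=I$ and $\Sigma^{k+1}=\frac14\Sigma^k+\frac34S(\bar\lambda)$. We prove by induction that

$$
\Sigma^k\succeq\delta_k(Y^k)^{-1},\qquad\langle\Sigma^k,X^*\rangle\le6r\delta_k,\qquad\langle S^*,F^k\rangle\le8r\delta_k,\tag{9}
$$

$$
\mathcal A(X^k)=b,\qquad X^k\succeq\tfrac12F^k-\delta_kI,\qquad\langle S^*,X^k\rangle\le\delta_k\operatorname{tr}S^*.\tag{10}
$$

These hold for $k=0$, because $F^0=0$ and $\|X^0\|_F\le\|X^*\|_F\le\operatorname{tr}X^*\le\delta_0$. Assume them for $k$. Below, hats and tildes refer to the scaling of stage $k$, and bars denote means over $t$.

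*Step 1: bounds on the means.* The first two inequalities in (9) give $\operatorname{tr}\tilde X^*\le6r$. Thus $V_0\le rT$ by Lemma 1(d). Lemma 1(a) and $\gamma\ge36$ give

$$
g_t\ge-6r\big(2x_t+\tfrac1{12}\big)\ge-\frac{p_t}3-\frac r2 .
$$

With Lemma 1(b), this yields $V_t+\frac43p_t\le V_{t-1}+3r$. Summing, we obtain

$$
V_t\le4rT\quad(0\le t\le T),\qquad\bar p\le3r,\qquad\bar x\le\frac{\bar p}{r\gamma}\le\frac1{12}.\tag{11}
$$

Summing Lemma 1(b) directly gives $\bar g\le\frac32r$. The two norms in Lemma 1(c) are at most $3\sqrt{r/T}\le\frac1{12}$.

Now average Lemma 1(a), using the operator convexity of the matrix inverse. Together with the preceding bounds, this gives

$$
\hat S(\bar\lambda)\succeq\Big(Y^{-1/2}\bar XY^{-1/2}+\tfrac1{12}I\Big)^{-1}-\tfrac13I,\tag{12}
$$

$$
\langle S(\bar\lambda),X^*\rangle\le\Big(\tfrac32r+\tfrac{6r}{12}\Big)\delta=2r\delta,\qquad-\tfrac1{12}Y\preceq E\preceq\tfrac1{12}Y.\tag{13}
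$$

*Step 2: the new factor.* By (9) and (11),

$$
\langle S^*,N\rangle\le\big(3+\tfrac23\big)r\delta\le4r\delta=8r\delta_{k+1}.
$$

Since $F^{k+1}\preceq N$, the third inequality in (9) holds for $k+1$. Lemma 2 also gives

$$
0\preceq N-F^{k+1}\preceq\tfrac\delta9I,\qquad\text{so}\qquad \bar X+\tfrac1{12}Y=N+\tfrac\delta{12}I\preceq Y^{k+1}.\tag{14}
$$

*Step 3: the new multiplier.* In the original variables, (12) reads

$$
S(\bar\lambda)\succeq\delta\big(\bar X+\tfrac1{12}Y\big)^{-1}-\tfrac\delta3Y^{-1}.
$$

In $\Sigma^{k+1}$, the negative term is cancelled by $\frac14\Sigma^k\succeq\frac\delta4Y^{-1}$. With (14), we get

$$
\Sigma^{k+1}\succeq\tfrac34\delta\big(\bar X+\tfrac1{12}Y\big)^{-1}\succeq\delta_{k+1}(Y^{k+1})^{-1}.
$$

By (13), $\langle\Sigma^{k+1},X^*\rangle\le(\frac64+\frac64)r\delta=6r\delta_{k+1}$. This completes (9) for $k+1$.

*Step 4: the new primal matrix.* Lemma 1(c) gives $\mathcal A(X^{k+1})=b$. By (10) and (13),

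$$
X^{k+1}\succeq\tfrac18F^k-\tfrac\delta4I+\tfrac34\bar X-\tfrac1{16}Y=\tfrac34N-\tfrac5{16}\delta I\succeq\tfrac12F^{k+1}-\delta_{k+1}I.
$$

Since $\operatorname{tr}S^*\ge r\gamma\ge36r$,

$$
\langle S^*,\bar X+E\rangle\le3r\delta+\tfrac\delta{12}(8r+\operatorname{tr}S^*)\le\tfrac\delta4\operatorname{tr}S^*.
$$

Hence $\langle S^*,X^{k+1}\rangle\le(\frac14+\frac3{16})\delta\operatorname{tr}S^*\le\delta_{k+1}\operatorname{tr}S^*$. This completes the induction.

The primal assertions of Theorem 1 follow from (10), since $\langle C,X^k\rangle-v^*=\langle S^*,X^k\rangle$. The dual assertions follow from (9), the bound $\operatorname{tr}X^*\le\delta_0$, and the identities

$$
S(\lambda^k)=\Sigma^k+4^{-k}(C-I),\qquad v^*-b^\top\lambda^k=\langle S(\lambda^k),X^*\rangle .
$$

Restoring the factor $\beta$ proves the theorem. ∎

## B Proof of Theorem 2

Again let $\beta=1$. The choice of parameters gives $L=O(\kappa)$ and $T=O(\kappa^2/r)$.

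*The eigenvectors.* Suppose that all earlier steps satisfy (4). By (8) and (9), $\|Z^*\|_2\le L+8r$. The argument for (11) then shows that the current matrix $Z=Z_{t-1}$ satisfies

$$
\|Z\|_2\le\Lambda:=L+8r+2\sqrt{rT}=O(\kappa).
$$

Put $\zeta=1/(4000r\Lambda)$. Choose orthonormal vectors $u_1,\dots,u_r$ successively, so that $a_i=u_i^\top Zu_i$ is within $\zeta$ of the largest eigenvalue of $Z^{(i)}$. Here $Z^{(i)}$ is the compression of $Z$ to $\{u_1,\dots,u_{i-1}\}^\perp$.

The matrix $B_i=(a_i+\zeta)I-Z^{(i)}$ is positive semidefinite, so

$$
\|B_iu_i\|^2\le\|B_i\|_2\,u_i^\top B_iu_i\le3\Lambda\zeta .
$$

In an orthonormal basis extending the $u_i$, it follows that

$$
Z=\big(\operatorname{diag}(a)\oplus Z_{22}\big)+\Theta,\qquad\|\Theta\|_F^2\le6r\Lambda\zeta,\qquad Z_{22}\preceq(\min_ia_i+\zeta)I.
$$

The leading $r\times r$ block $Z_{11}$ has smallest eigenvalue $z_r\ge\min_ia_i-\|\Theta\|_F$. Therefore

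$$
Z\preceq(Z_{11}\oplus z_rI)+(2\|\Theta\|_F+\zeta)I.
$$

Since $2\|\Theta\|_F+\zeta<\frac1{12}$, diagonalizing $Z_{11}$ gives (4).

We find the $u_i$ by the Lanczos method, using the following result of [10]. For a positive semidefinite matrix of order at most $n$, after $O(\eta^{-1/2}\log(n/\pi'))$ steps from a uniformly random unit vector, the Rayleigh quotient is at least $1-\eta$ times the largest eigenvalue with probability at least $1-\pi'$.

Apply this to $Z^{(i)}+\Lambda I$ with $\eta=\zeta/(2\Lambda)$ and $\pi'=\pi/(rkT)$, and take a union bound. Each iteration of Algorithm 3 then uses $O(r^{3/2}\kappa\log(nk\kappa/\pi))$ products with $Z$. Running each Lanczos recurrence twice avoids storing its basis.

*The linear algebra.* The matrix $Y^{1/2}$ is $\sqrt\delta I$ plus a matrix of rank at most $r$. For $t\ge1$, the matrix $Z_t$ has the form $\tilde X_t-\hat S(u)$ with $u\in\mathbb R^m$. It therefore needs $O(nr+m)$ storage, and a product with it costs $O(r)$ basic operations.

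Apply the Woodbury formula to (5), after reducing $K$ to at most $m$ columns if necessary. This costs $O(r^4)$ basic operations per stage and $O(mr^2)$ storage. Each pair of projections, and each update of the sketch, then costs $O(r^2)$ basic operations. The total per stage is

$$
O\big(Tr^{5/2}\kappa\log(nk\kappa/\pi)\big)=O\big(r^{3/2}\kappa^3\log(nk\kappa/\pi)\big).
$$

*The output.* Let $P$ be the orthogonal projector onto $\ker F^k$. In place of $X^k$, store $\check X^0=0$ and

$$
\check X^{k+1}=\tfrac14\check X^k+\tfrac34\Big(F^{k+1}-\tfrac1{12}F^k+E-PEP\Big).
$$

The matrix $E-PEP$ has rank at most $2r$ and is obtained from $r$ products with $E$. Thus $\check X^k$ is available in factored form, with rank $O(rk)$.

By (13), $\|PEP\|_2\le\delta_k/12$. Together with (14), this gives

$$
\|\check X^{k+1}-X^{k+1}\|_2\le\tfrac14\|\check X^k-X^k\|_2+\tfrac34\big(\tfrac19+\tfrac1{12}\big)\delta_k .
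$$

By induction, $\|\check X^k-X^k\|_2\le\delta_k$. Hence $-2\delta_kI\preceq\check X^k\preceq X^k+\delta_kI$. Moreover, (6) and (10) give

$$
\sigma_r(X^k+\delta_kI)\le\frac{2\delta_k\operatorname{tr}S^*}{r\gamma}.
$$

Let $HH^\top$ retain the positive parts of the $r$ largest eigenvalues of $\check X^k$. Computing $H$ costs $O(nr^2k^2)$ operations. Since $\operatorname{tr}S^*\ge r\gamma$, every discarded eigenvalue has modulus at most $2\delta_k\operatorname{tr}S^*/(r\gamma)$. Adding $\|\check X^k-X^k\|_2\le\delta_k$ gives the stated bound. ∎
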